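# Conditional Mixing of MCMC Algorithms for Arbitrary Target Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slowly mixing MCMC algorithm can still mix quickly conditioned on a set where the target satisfies a log-Sobolev inequality. Existing guarantees of this kind assume that suitable sets are given. We prove that they always exist. For every smooth target on $\mathbb R^d$ and every time scale $\tau$, we find a partition whose cells have log-Sobolev constant $\widetilde\Omega(1/(d^2\tau))$ and trap the dynamics for time $\tau$. More precisely, after polynomially many steps the law of Langevin Monte Carlo is close to a mixture of the conditional distributions on the cells, and a Langevin trajectory started from that law is likely to remain in one cell for time $\tau$. The same partition works for all initializations. If the pieces may overlap, the factor $d^2$ improves to $d$, which is optimal up to a logarithm. We prove analogous results for the last iterate of Gibbs sampling with an arbitrary energy function.

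## 1 Introduction

Many tasks in statistics and machine learning require samples from a density $\pi\propto e^{-V}$ with $V$ far from convex. Langevin Monte Carlo (LMC) may then need exponential time to approach $\pi$. It does reach a law with small Fisher information relative to $\pi$ in polynomial time [6].

Cheng, Wang, Zhang and Zhu [10] asked what plays the role of a local minimum in sampling, and answered with *conditional mixing*. If the conditional distribution $\pi|S$ satisfies a log-Sobolev inequality (LSI), then a law with small Fisher information either gives $S$ little mass or is close to $\pi$ when both are conditioned on $S$.

To use this result one must first exhibit the sets. That is possible for a Gaussian mixture. For a spin glass or a neural network posterior, it is unclear that they exist at all. This leads to the question studied here:

> *Does every target break into well-mixing pieces, and does MCMC always sample from those pieces?*

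A useful answer must meet three requirements.

- Each piece should satisfy a good LSI. Tiny cubes achieve this.
- The dynamics should stay in a piece for a long time. The whole space achieves this.
- The same pieces should work for every initialization. A slow chain often occupies a region of exponentially small $\pi$-mass, so a statement that holds on average under $\pi$ is not enough.

We show that all three can be met at once.

### 1.1 Main Contributions

1. Theorem 1 constructs such a partition for every smooth target and every time scale. Its bounds do not involve the number of modes, their weights, their distances or the barriers between them.
2. Theorem 2 allows overlapping pieces. For any $\alpha>0$, it writes $\pi$ as a mixture of $\mathrm{LSI}(\alpha)$ measures, which the dynamics leaves at rate $\widetilde O(\alpha d)$. Proposition 2 shows that this rate is optimal up to a logarithm.
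3. For targets with $m$ modes, the factor $d$ becomes $\log m$. Escape is then slower than internal relaxation on all but $O(\log m)$ dyadic time scales (Corollary 2).
4. Theorems 3 and 4 give the corresponding results for the last iterate of Gibbs sampling. The constants in their local inequalities do not depend on the energy.

The decompositions are existence results. The sampler never needs to know them, and we do not claim that they can be computed efficiently.

## 2 Related Work

Fisher information guarantees begin with [6] and have been improved in [11, 9]. Our results on $\mathbb R^d$ apply to the output of any such algorithm. Conditional mixing on given sets was developed in [10]. Liu et al. [16] treat given mixture decompositions, and raise the hope that a locally stationary law is close to a Gibbs measure conditioned on a metastable set. Theorem 3 proves a general form of this, with a mixture of such measures in place of a single one. Work on multimodal sampling commonly assumes a decomposition into well-mixing components [12, 14, 15]. Classical metastability theory [7] and spectral partitioning [20, 18] produce pieces under further hypotheses, such as low temperature or a bound on the number of small eigenvalues.

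The closest unconditional result is expander decomposition by recursive cutting [13], together with its small-set variant [8]. On a finite space $\Omega$, this method gives cells that trap the *stationary* chain for $\tau$ steps and have spectral gap of order $(\tau\log|\Omega|)^{-2}$. We obtain log-Sobolev constants proportional to $1/\tau$, control all initializations at once, and treat $\mathbb R^d$ with no dependence on a diameter. Austin [3, 4] decomposes measures on product spaces into components that satisfy a transport inequality with an additive defect; Corollary 4 is a related statement with no defect.

Our overlapping pieces solve a version of the information bottleneck problem [24, 23]. The argument that they satisfy an LSI adapts the convex-envelope description of strong data processing constants in [2]. We also use forward–backward martingales [17, 19] and Stein's interpolation argument for symmetric semigroups [22]. The main new step is a comparison principle: a decomposition that is optimal for $\pi$ is nearly optimal for every approximately stationary law.

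## 3 Conditional Mixing and Metastability for MCMC

We treat disjoint and overlapping pieces in one framework.

**Definition 1 (Labelling).** A *labelling* is a Markov kernel $p_x(du)=r_u(x)\,w(du)$ from the state space to a label space, with $w$ a $\sigma$-finite measure. Given a law $\mu$, draw $X\sim\mu$ and $U\sim p_X$. We write $\mu_u$ for the law of $X$ given $U=u$, and $I_\mu$ for the mutual information $I(U;X)$. The measures $\pi_u$ are the *states*. The *conditional mixing error* is
$$\operatorname{Err}(\mu)=\mathbb E_\mu\,\mathrm{KL}(\mu_U\|\pi_U).$$

By convexity, $\mathrm{KL}(\mu\,\|\,\mathbb E_\mu\pi_U)\le\operatorname{Err}(\mu)$. A small error therefore means that $\mu$ is close to $\pi$ with its states reweighted. A partition $\{S_i\}$ is the case $r_i=\mathbf 1_{S_i}$, for which
$$\operatorname{Err}(\mu)=\sum_i\mu(S_i)\,\mathrm{KL}(\mu|S_i\,\|\,\pi|S_i).$$

All our labellings minimize a cost for changing label along the dynamics, minus a multiple of $I_\pi$. Each proof then makes two comparisons. Splitting a state cannot improve the objective, and this gives the LSI. Erasing the labels in the region occupied by $\mu$ cannot improve it either, and this gives metastability under $\mu$.

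## 4 Conditional Mixing for Langevin Monte Carlo

Subsection 4.1 fixes notation, Subsection 4.2 states the decomposition theorems, and Subsection 4.3 gives two applications.

### 4.1 Preliminaries

**Target.** Throughout this section $V\in C^2(\mathbb R^d)$, $\|\nabla^2V\|\le L$, and $\pi$ has a finite second moment. The size of that moment never enters a bound.

**Dynamics.** Langevin Dynamics (LD) is $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t$. LMC with step size $h$ freezes the drift on each interval $[kh,(k+1)h)$. Let $\bar\pi_{Th}$ be the law of LMC at a uniformly random time in $[0,Th]$.

**Functional inequalities.** Write $\operatorname{Ent}_\nu(f)=\nu(f\log f)-\nu(f)\log\nu(f)$. For $f=d\mu/d\pi$, let $\mathrm{FI}(\mu\|\pi)=4\int|\nabla\sqrt f|^2d\pi$. As in [10], $\nu$ satisfies $\mathrm{LSI}(\alpha)$ if
$$\alpha\operatorname{Ent}_\nu(g^2)\le4\int|\nabla g|^2d\nu\qquad\text{for all }g\in C_c^\infty .$$

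**Proposition 1 (Theorem 2 of [6]).** *If LMC starts from $\pi_0$ with $\mathrm{KL}(\pi_0\|\pi)\le K_0$, and $h<1/(6L)$, then*
$$\mathrm{FI}(\bar\pi_{Th}\|\pi)\le \frac{2K_0}{Th}+8L^2dh .$$

The next lemma is the mechanism behind [10, 16].

**Lemma 1.** *If almost every state satisfies $\mathrm{LSI}(\alpha)$, then $\operatorname{Err}(\mu)\le\mathrm{FI}(\mu\|\pi)/\alpha$ for every $\mu$.*

### 4.2 Decomposition theorems

#### 4.2.1 Conditional mixing on disjoint sets

**Theorem 1.** *There is a universal $c>0$ for which the following holds. Let $\tau>0$ and $0<\varepsilon\le1/2$, and put*
$$\Lambda=\log\frac{d(1+L\tau)}{\varepsilon},\qquad \alpha=\frac{c\,\varepsilon^2}{d^2\Lambda^2\,\tau}.$$
*There is a countable partition $\{S_i\}$ of $\mathbb R^d$, depending only on $\pi,\tau,\varepsilon$, such that:*

1. *Every $\pi|S_i$ satisfies $\mathrm{LSI}(\alpha)$.*
2. *For every law $\mu$, LD started from $\mu$ lies in one and the same cell for almost all $t\in[0,\tau]$, except with probability at most*
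$$\varepsilon+58\sqrt{\tau\,\mathrm{FI}(\mu\|\pi)}.$$

The proof is in Appendix A.2. Combining the theorem with Proposition 1 and Lemma 1 gives a guarantee for LMC with no isoperimetric hypothesis.

**Corollary 1.** *Let $\tau\ge1/L$, $h=\alpha\varepsilon/(16L^2d)$ and $T\ge64L^2dK_0/(\alpha\varepsilon)^2$. For every $\pi_0$ with $\mathrm{KL}(\pi_0\|\pi)\le K_0$,*
$$\sum_i\bar\pi_{Th}(S_i)\,\mathrm{KL}\big(\bar\pi_{Th}|S_i\,\big\|\,\pi|S_i\big)\le\varepsilon .$$
*Moreover, LD started from $\bar\pi_{Th}$ stays in one cell for time $\tau$, in the sense of Theorem 1, with probability at least $1-2\varepsilon$.*

Indeed, these parameters give $\mathrm{FI}(\bar\pi_{Th}\|\pi)\le\alpha\varepsilon$, and $c$ may be taken small. The error is summed over all cells, so the statement remains informative when each cell has exponentially small mass.

#### 4.2.2 Optimal metastability with overlapping states

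Call a labelling *regular* if $\sqrt{r_u}\in H^1_{\rm loc}$ for almost every $u$ and its *sensitivity*
$$j(x)=4\int|\nabla\sqrt{r_u}(x)|^2\,w(du)$$
is locally integrable. We call $A_\mu=\int j\,d\mu$ the *escape rate* under $\mu$. The next lemma explains the name.

**Lemma 2.** *For a regular labelling and LD started from $\mu$,*
$$\mathbb E\,\mathrm{TV}(p_{X_0},p_{X_s})^2\le\frac s2\big(A_\mu+\mathrm{FI}(\mu\|\pi)\big).$$

**Theorem 2.** *For every $\alpha>0$ there is a regular labelling, depending only on $\pi$ and $\alpha$, whose states almost all satisfy $\mathrm{LSI}(\alpha)$. For every law $\mu$ it satisfies*
$$\operatorname{Err}(\mu)\le\frac{\mathrm{FI}(\mu\|\pi)}{\alpha},\qquad A_\mu\le3\,\mathrm{FI}(\mu\|\pi)+\alpha d\Big(2+\log\big(1+\tfrac{2L}{\alpha}\big)\Big).$$

The proofs are in Appendix A.3. Once $\mathrm{FI}(\mu\|\pi)\le\varepsilon\alpha$, the law $\mu$ is within $\varepsilon$ in KL divergence of a mixture of $\mathrm{LSI}(\alpha)$ states, and its label persists for time $\widetilde\Omega(1/(\alpha d))$.

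This guaranteed lifetime is shorter than the relaxation time $1/\alpha$ by a factor of about $d$. The factor cannot be removed from the escape rate.

**Proposition 2.** *Let $\pi=N(0,\frac4\alpha I_d)$. Every regular labelling whose states satisfy $\mathrm{LSI}(\alpha)$ has $A_\pi\ge\alpha d/4$.*

For this target, Theorem 2 gives $A_\pi\le2.5\,\alpha d$.

### 4.3 Applications

#### 4.3.1 Separation of time scales for mixtures

The components of a given mixture may overlap heavily, and then they are not themselves metastable. Theorem 2 regroups them.

**Corollary 2.** *Suppose that $\pi$ is a mixture of $m$ measures satisfying $\mathrm{LSI}(\beta)$. Let $A^{(k)}_\mu$ be the escape rate of the labelling constructed in Theorem 2 for $\alpha_k=2^{-k}\beta$. For every $\mu$, every $k\ge1$ and every $N\ge2$,*
$$A^{(k)}_\mu\le3\,\mathrm{FI}(\mu\|\pi)+2\alpha_k\log m,\qquad \sum_{k=2}^N\frac{A^{(k)}_\mu}{\alpha_k}\le4\log m+\frac{6\,\mathrm{FI}(\mu\|\pi)}{\alpha_N}.$$

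Thus $\log m$ is a budget shared by all time scales. Given $\eta\in(0,1)$, take $N=1+\lceil(4\log m+6)/\eta\rceil$ and run LMC until $\mathrm{FI}\le\alpha_N$. At some scale
$$\alpha_k\ge\beta\,(2m)^{-O(1/\eta)},$$
the escape rate is then at most $\eta$ times the log-Sobolev constant $\alpha_k$. For fixed $\eta$ the running time is polynomial in $m$. This covers the Gaussian mixtures of [10], with arbitrary means and weights.

#### 4.3.2 Targets with a defective log-Sobolev inequality

**Corollary 3.** *Suppose that $\mathrm{KL}(\sigma\|\pi)\le\mathrm{FI}(\sigma\|\pi)/\beta+B$ for all $\sigma$. Then $\pi$ is a mixture of $\mathrm{LSI}(\beta/2)$ measures whose label satisfies $I_\pi\le2B$.*

So the defect can be removed by revealing a comparable amount of information, with no loss in the dimension. Both corollaries are proved in Appendix B.

## 5 Conditional Mixing for Gibbs Sampling on Finite States

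Let $\pi$ be any positive distribution on $\{0,1\}^d$, and put $K=\log(1/\min_x\pi(x))$. The lazy Gibbs sampler is $P=\frac12I+\frac1{2d}\sum_iP_i$, where $P_i$ resamples coordinate $i$. Let $\mu_t$ be the law of its $t$-th iterate $X_t$, from an arbitrary start.

Write $\mathcal E(g)=\langle g,(I-P)g\rangle_\pi$. For a set $S$, let $P_S$ be the chain that rejects moves out of $S$, and let $\mathcal E_S$ be its Dirichlet form under $\pi|S$. The role of Fisher information is played by
$$D(\sigma\|\nu)=\sum_i\mathbb E_\sigma\,\mathrm{KL}\big(\sigma(\cdot\mid X_{-i})\,\|\,\nu(\cdot\mid X_{-i})\big).$$
We first bound this quantity at the last iterate.

**Lemma 3.** *For every start and every $t\ge1$,*
$$\mathcal E\big(\sqrt{\mu_t/\pi}\big)\le\frac{D(\mu_t\|\pi)}{2d}\le\eta_t:=\frac{9K(K+\log t)}{t}.$$

**Theorem 3.** *For every integer $\tau\ge1$ and every $\varepsilon\in(0,1]$, there is a partition of $\{0,1\}^d$ in which every cell $S$ satisfies*
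$$\operatorname{Ent}_{\pi|S}(g^2)\le\frac{2000\,d^2\tau}{\varepsilon^2}\,\mathcal E_S(g)\qquad\text{for all }g.$$
*For every start and every $t\ge1$,*
$$\operatorname{Err}(\mu_t)\le\frac{2000\,d^2\tau}{\varepsilon^2}\,\eta_t,\qquad \mathbb P(X_t,\dots,X_{t+\tau}\text{ lie in one cell})\ge1-\varepsilon-36\sqrt{\tau\eta_t}.$$

Both errors are $O(\varepsilon)$ at all times after $\widetilde O(K^2d^2\tau/\varepsilon^3)$. As before, overlapping states save a factor of $d$.

**Theorem 4.** *For every $\alpha\in(0,1)$ there is a finite labelling whose states satisfy approximate tensorization of entropy:*
$$\alpha\,\mathrm{KL}(\sigma\|\pi_u)\le D(\sigma\|\pi_u)\qquad\text{for all }\sigma\ll\pi_u .$$
*For every start and all integers $t,s\ge1$,*
$$\operatorname{Err}(\mu_t)\le\frac{2d\,\eta_t}{\alpha},\qquad\mathbb E\,\mathrm{TV}(p_{X_t},p_{X_{t+s}})^2\le s(\alpha+4\eta_t).$$

The same labelling gives a static consequence in the spirit of [3, 4]. Let $\mathrm{DTC}(\pi)=H(X)-\sum_iH(X_i\mid X_{-i})$ be the dual total correlation of $X\sim\pi$.

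**Corollary 4.** *The labelling of Theorem 4 has $I_\pi\le\mathrm{DTC}(\pi)/(1-\alpha)$.*

The proofs are in Appendix C.

## 6 Conclusions

Conditional mixing requires no special structure in the target. At every time scale the target splits into log-Sobolev states, and Langevin or Gibbs sampling converges to a reweighting of those states. The initialization affects only the weights and the waiting time.

Two questions remain open. We do not know whether the factor $d^2$ for disjoint sets can be lowered to $d$. We also do not know for which targets the labels can be evaluated efficiently.

## References

[1] L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.

[2] V. Anantharam, A. Gohari, S. Kamath, C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.

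[3] T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 2018.

[4] T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 2020.

[5] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[6] K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling. COLT, 2022.

[7] A. Bovier, F. den Hollander. *Metastability: A Potential-Theoretic Approach*. Springer, 2015.

[8] K. Bringmann, N. Fischer, B. Haeupler, R. Latypov. Near-optimal directed low-diameter decompositions. ICALP, 2025.

[9] F. Chen, S. Chewi, A. Rakhlin, M. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.

[10] X. Cheng, B. Wang, J. Zhang, Y. Zhu. Fast conditional mixing of MCMC algorithms for non-log-concave distributions. arXiv:2306.10506.

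[11] S. Chewi, A. Wibisono. Complexity of non-log-concave sampling in Fisher information. arXiv:2605.15859.

[12] R. Ge, H. Lee, A. Risteski. Simulated tempering Langevin Monte Carlo II. arXiv:1812.00793.

[13] R. Kannan, S. Vempala, A. Vetta. On clusterings: good, bad and spectral. *J. ACM*, 2004.

[14] F. Koehler, H. Lee, T.-D. Vuong. Efficiently learning and sampling multimodal distributions with data-based initialization. arXiv:2411.09117.

[15] H. Lee, M. Santana-Gijzen. Sampling from multimodal distributions with warm starts. arXiv:2512.17977.

[16] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. Wu. Locally stationary distributions. arXiv:2405.20849.

[17] T. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.

[18] L. Miclo. On hyperboundedness and spectrum of Markov operators. *Invent. Math.*, 2015.

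[19] A. Naor, Y. Peres, O. Schramm, S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*, 2006.

[20] S. Oveis Gharan, L. Trevisan. Partitioning into expanders. SODA, 2014.

[21] A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.

[22] E. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton, 1970.

[23] N. Tishby, F. Pereira, W. Bialek. The information bottleneck method. Allerton, 1999.

[24] H. Witsenhausen, A. Wyner. A conditional entropy bound for a pair of discrete random variables. *IEEE Trans. Inf. Theory*, 1975.

## Appendix A. Proofs of results in Sections 4.1 and 4.2

We identify measures with their densities and abbreviate $\mathrm{FI}=\mathrm{FI}(\mu\|\pi)$, which we may assume finite. Let $h(\nu)=-\int\nu\log\nu$ and $J(\nu)=4\int|\nabla\sqrt\nu|^2$. Let $\gamma_d$ be the entropy of $N(0,I_d)$. Stam's inequality [21, 5] states that
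$$h(\nu)\ge\gamma_d+\tfrac d2\log\big(d/J(\nu)\big).\tag{1}$$

If $\mu$ has a finite second moment, integration by parts gives $\mathrm{FI}=J(\mu)-2\mu(\Delta V)+\mu(|\nabla V|^2)$. Hence
$$J(\mu)\le\mathrm{FI}+2Ld.\tag{2}$$

By cutoff and mollification, $C_c^\infty$ is dense in the weighted Sobolev space $H^1(\pi)$.

### A.1 Proof of Lemma 1

Let $f=d\mu/d\pi$. Choose $g_n\in C_c^\infty$ converging to $\sqrt f$ in $H^1(\pi)$, with summable squared errors. Since $\pi=\mathbb E_\pi\pi_U$, the functions and their gradients also converge in $L^2(\pi_u)$ for almost every $u$. Lower semicontinuity of entropy gives
$$\alpha\operatorname{Ent}_{\pi_u}(f)\le4\int|\nabla\sqrt f|^2d\pi_u.$$
Average over $u$, and use $\operatorname{Err}(\mu)=\mathbb E_\pi\operatorname{Ent}_{\pi_U}(f)$. ∎

### A.2 Proof of Theorem 1

Let $X=(X_t)_{t\le\tau}$ be stationary LD. Write $X\subset S$ if $X_t\in S$ for almost every $t$. Note that $\mathbb P(X\subset S)\le\pi(S)$. Put $\operatorname{osc}g=\max_tg(X_t)-\min_tg(X_t)$.

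**Lemma 4.** *Let $S$ be a Borel set of positive mass and $g$ a smooth function with bounded gradient. Put $e^2=\tau\int|\nabla g|^2d(\pi|S)$, and let $\|g\|$ be the norm in $L^2(\pi|S)$. Then*
$$\mathbb E[(\operatorname{osc}g)^2;X\subset S]\le32\,\pi(S)e^2,\qquad\mathbb E[\operatorname{osc}(g^2);X\subset S]\le\pi(S)\big(12e\|g\|+32e^2\big).$$

*Proof.* Let $M$ be the martingale part of $g(X_t)$. The reversed process $X_{\tau-t}$ has the same law as $X$; let $\widehat M$ be the martingale part of $g(X_{\tau-t})$. The drift terms cancel in
$$2\big(g(X_t)-g(X_0)\big)=M_t-(\widehat M_\tau-\widehat M_{\tau-t}).$$
Thus $\operatorname{osc}g\le\max|M|+\max|\widehat M|$.

On $\{X\subset S\}$, the martingale $M$ agrees with $M^S=\int\mathbf 1_S(X_t)\,dM_t$, because their difference has zero quadratic variation there. Doob's inequality gives $\mathbb E\max|M^S|^2\le8\pi(S)e^2$. The same holds for $\widehat M$, which proves the first bound.

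For the second bound, use
$$\operatorname{osc}(g^2)\le(\operatorname{osc}g)\Big(\frac2\tau\int_0^\tau|g(X_t)|\,dt+\operatorname{osc}g\Big)$$
and Cauchy–Schwarz. ∎

**Lemma 5.** *Let $\mathcal D$ be either the form $\int|\nabla g|^2d\nu$ on smooth functions that are constant outside a compact set, or the Dirichlet form of a finite $\nu$-reversible chain. Put $e(g)^2=\tau\mathcal D(g)$. Suppose that $0<\lambda\le1$ and*
$$\lambda\operatorname{Ent}_\nu(g^2)\le16\,e(g)\|g\|_{L^2(\nu)}+64\,e(g)^2\qquad\text{for all }g.\tag{3}$$
*Then $\operatorname{Ent}_\nu(g^2)\le2000\,e(g)^2/\lambda^2$ for all $g$.*

*Proof.* If $\nu(g\ne0)\le1/2$, Jensen's inequality gives $\operatorname{Ent}_\nu(g^2)\ge\|g\|^2\log2$. Solving (3) then yields $\|g\|\le27e(g)/\lambda$.

For general $g$, apply this to the positive and negative parts of $g$ minus a median. In the continuous case, approximate these parts by smooth functions of $g$. We obtain $\operatorname{Var}_\nu(g)\le729\,e(g)^2/\lambda^2$.

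Now (3) gives $\operatorname{Ent}_\nu((g-\nu g)^2)\le496\,e(g)^2/\lambda^2$. Conclude with Rothaus's inequality [5, Lemma 5.1.4]:
$$\operatorname{Ent}_\nu(g^2)\le\operatorname{Ent}_\nu\big((g-\nu g)^2\big)+2\operatorname{Var}_\nu(g).\qquad∎$$

**The variational problem.** We use countable partitions $\mathcal S$ whose cells have locally finite total perimeter. Let $\Gamma$ be the set of points at which no cell has Lebesgue density one. Up to an $\mathcal H^{d-1}$-null set, $\Gamma$ is the union of the reduced boundaries of the cells, and each of its points lies on exactly two of them [1, Theorem 4.17]. We represent each cell by its points of density one. Integrals over $\Gamma$ and other interfaces are taken with respect to $\mathcal H^{d-1}$.

Say that $X$ is *cut* if $X\subset S$ holds for no cell $S$. For $\lambda\in(0,1]$, we minimize
$$F(\mathcal S)=\mathbb P(X\text{ is cut})+\sqrt\tau\int_\Gamma\pi-\lambda H(\mathcal S),\qquad H(\mathcal S)=\sum_S\pi(S)\log\frac1{\pi(S)},$$
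over partitions with $\int_\Gamma\pi<\infty$.

The Sobolev inequality $\|\nu\|_{d/(d-1)}\le|D\nu|(\mathbb R^d)$ and Jensen's inequality give $h(\nu)\ge-d\log|D\nu|(\mathbb R^d)$. Hence, for a $C^1$ density $\sigma$ and any family of cells with total $\sigma$-mass $m$,
$$\sum_S\frac{\sigma(S)}m\,h(\sigma|S)\ge-d\log\frac{\int|\nabla\sigma|+2\int_\Gamma\sigma}{m}.\tag{4}$$

**Step 1: a minimizer exists.** In this step $C$ may depend on $\pi,d,\tau,\lambda$.

Apply (4) to $\pi$ and all cells. This gives
$$H(\mathcal S)=h(\pi)-\sum_S\pi(S)h(\pi|S)\le C+d\log\Big(C+2\int_\Gamma\pi\Big).$$
So $F$ is bounded below, and both $\int_\Gamma\pi$ and $H$ are bounded along a minimizing sequence.

Order the cells of each partition by decreasing mass. The cells after the $k$-th have total mass $m\le C/\log k$. Conditioning $\pi$ on their union gives a law with second moment at most $C/m$, and therefore with entropy at most $C\log(C/m)$. By (4), these cells contribute at most $Cm\log(C/m)$ to $H$. This tends to zero as $k\to\infty$, uniformly along the sequence.

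By local BV compactness and a diagonal argument, there is a subsequence along which the indicator of the $i$-th cell converges in $L^1(\pi)$ for every $i$. The tail bounds show that the limits form a partition and that $H$ converges. Weighted perimeter is lower semicontinuous. Finally,
$$\mathbb P(X\subset S)=\inf_{k\ge1}\mathbb E\Big(\frac1\tau\int_0^\tau\mathbf 1_S(X_t)\,dt\Big)^k$$
is upper semicontinuous in $\mathbf 1_S\in L^1(\pi)$, and it is at most $\pi(S)$. Therefore $\mathbb P(X\text{ is cut})=1-\sum_S\mathbb P(X\subset S)$ is lower semicontinuous along the subsequence. The limit is a minimizer $\mathcal S$. We discard its null cells.

**Step 2: every cell satisfies an LSI.** Fix a cell $S$ and a smooth $g$ that is constant outside a compact set. By Sard's theorem, $E_a=\{g^2>a\}$ has smooth boundary for almost every $a>0$.

Split $S$ into $S\cap E_a$ and $S\setminus E_a$. This increases $H$ by at least $\pi(S)\operatorname{Ent}_{\pi|S}(\mathbf 1_{E_a})$. Minimality gives
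$$\lambda\pi(S)\operatorname{Ent}_{\pi|S}(\mathbf 1_{E_a})\le\mathbb P\Big(X\subset S,\ \min_tg^2(X_t)\le a<\max_tg^2(X_t)\Big)+\sqrt\tau\int_{S\cap\partial E_a}\pi .$$

Entropy is convex and positively homogeneous, so $\operatorname{Ent}(g^2)\le\int_0^\infty\operatorname{Ent}(\mathbf 1_{E_a})\,da$. Integrate over $a$, and use Lemma 4 and the coarea formula. In the notation of that lemma,
$$\lambda\operatorname{Ent}_{\pi|S}(g^2)\le12e\|g\|+32e^2+2e\|g\| .$$
By Lemma 5, $\pi|S$ satisfies $\mathrm{LSI}(\lambda^2/(500\tau))$.

**Step 3: metastability under every $\mu$.** By density, it suffices to treat $f=d\mu/d\pi=g^2$ with $g\in C_c^\infty$. We may also assume that $\theta:=\sqrt{\tau\,\mathrm{FI}}\le1$.

Let $E=E_a=\{f>a\}$, with $a>0$ a regular value. Let $\mathcal G$ be a grid of cubes of side $\ell=\sqrt\tau/\lambda$, with a uniformly random shift. Compare $\mathcal S$ with
$$\mathcal S'=\{Q\cap E:Q\in\mathcal G\}\cup\{S\setminus E:S\in\mathcal S\}.$$
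Its interface lies in the union of $\Gamma\setminus E$, $\partial E$, and the grid faces inside $E$. The chain rule gives
$$H(\mathcal S)\le H(\mathcal S')+\pi(E)\,H_{\pi|E}(\mathcal S\mid\mathcal G),$$
where the last factor is the conditional entropy of the cell given the cube.

We first bound the cost of the grid, averaged over the shift. Lemma 4 for the coordinate functions, with Cauchy–Schwarz, gives
$$\mathbb P(X\subset E,\ X\text{ meets a face})\le\frac1\ell\sum_{i=1}^d\mathbb E[\operatorname{osc}x_i;X\subset E]\le6\lambda d\,\pi(E).$$
The faces inside $E$ add $\sqrt\tau\,d\,\pi(E)/\ell=\lambda d\,\pi(E)$ to the perimeter term.

Put $q_a=\mathbb P(\min_tf(X_t)\le a<\max_tf(X_t))$. Paths with $X\subset E^c$ are cut by both partitions or by neither. So $F(\mathcal S)\le F(\mathcal S')$ yields
$$\mathbb P(X\subset E,\ X\text{ is cut})+\sqrt\tau\int_{\Gamma\cap E}\pi\le q_a+\sqrt\tau\int_{\partial E}\pi+\lambda\pi(E)\Big(7d+\mathbb E_{\mathcal G}H_{\pi|E}(\mathcal S\mid\mathcal G)\Big).$$
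Replacing $X\subset E$ by $X_0\in E$ on the left costs one more $q_a$.

Now integrate over $a$. We have $\mu=\int_0^\infty\pi(E_a)\,(\pi|E_a)\,da$, and conditional entropy is concave. Lemma 4 gives $\int q_a\,da=\mathbb E\operatorname{osc}f\le14\theta$. Also $\sqrt\tau\int|\nabla f|\,d\pi\le\theta$. Thus the finite quantity
$$b:=\mathbb P_\mu(X\text{ is cut})+\sqrt\tau\int_\Gamma\mu$$
satisfies
$$b\le29\theta+7\lambda d+\lambda\,\mathbb E_{\mathcal G}H_\mu(\mathcal S\mid\mathcal G).\tag{5}$$

For $Y\sim\mu$ we have $H_\mu(\mathcal S\mid\mathcal G)=h(Y\mid\mathcal G)-h(Y\mid\mathcal G,\mathcal S)$, and $h(Y\mid\mathcal G)\le d\log\ell$. Apply (4) to the common refinement of $\mathcal G$ and $\mathcal S$, and average over the shift using Jensen's inequality:
$$\mathbb E_{\mathcal G}H_\mu(\mathcal S\mid\mathcal G)\le d\log\Big(\frac{\sqrt{\tau J(\mu)}+2b}{\lambda}+2d\Big)\le d\log\Big(W+\frac{2b}\lambda\Big).$$
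Here $W=4d(1+L\tau)/\lambda$, and the last step uses (2).

Since $W\ge4d$, we have $\lambda d\log(W+2b/\lambda)\le\lambda d\log W+b/2$. Then (5) gives
$$b\le58\theta+2\lambda d\,(7+\log W).$$

Take $\lambda=c_1\varepsilon/(d\Lambda)$. Then $\log W\le3\Lambda+\log(4/c_1)$ and $\Lambda\ge\log2$. So the last term is at most $\varepsilon$ for a small universal $c_1$. Together with Step 2, this proves the theorem. ∎

### A.3 Proofs of Lemma 2, Theorem 2 and Proposition 2

For a regular labelling, differentiating $\int r_u\,dw=1$ gives $\int\sqrt{r_u}\,\nabla\sqrt{r_u}\,dw=0$ almost everywhere. Hence, whenever $\sqrt f\in H^1_{\rm loc}$,
$$4\int|\nabla\sqrt{fr_u}|^2\,dw=4|\nabla\sqrt f|^2+fj.\tag{6}$$
Taking $f$ to be the density of $\mu$ with respect to Lebesgue measure, and then with respect to $\pi$, we get
$$\mathbb E_\mu J(\mu_U)=J(\mu)+A_\mu,\qquad\mathbb E_\mu\mathrm{FI}(\mu_U\|\pi)=\mathrm{FI}+A_\mu.\tag{7}$$

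**Proof of Lemma 2.** Let $f=d\mu/d\pi$. Define the unit vector $\xi(x)=(\sqrt{r_u(x)})_u\in L^2(w)$, and put $G=\sqrt f\,\xi$. The standard Hellinger bound is $\mathrm{TV}(p_x,p_y)^2\le1-\langle\xi(x),\xi(y)\rangle^2$. Projecting $G(x)$ onto the line through $\xi(y)$ therefore gives
$$f(x)\,\mathrm{TV}(p_x,p_y)^2\le\|G(x)-G(y)\|^2 .$$
For stationary LD, the spectral theorem gives $\mathbb E(g(X_s)-g(X_0))^2\le2s\int|\nabla g|^2d\pi$. Apply this to each coordinate of $G$, and use (6). ∎

**Proof of Theorem 2.**

**Step 1: a minimizer exists.** Put $\Phi(\nu)=J(\nu)+\alpha h(\nu)$, with $\Phi=\infty$ when $J=\infty$. By (1), $\Phi\ge J/2-C(\alpha,d)$.

We check that $\Phi$ is weakly lower semicontinuous. Suppose that $\nu_n\to\nu$ with $\Phi(\nu_n)$ bounded. Then $\sqrt{\nu_n}$ is bounded in $H^1$. By Rellich's theorem and tightness, a subsequence converges to $\sqrt\nu$ in $L^2$ and almost everywhere. By Sobolev embedding and interpolation, it also converges in $L^p$ for some $p>2$. Thus $\int\nu_n\log_+\nu_n$ converges. The term $\int\nu_n\log_+(1/\nu_n)$ is lower semicontinuous by Fatou's lemma, and $J$ is lower semicontinuous by weak convergence in $H^1$.

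The mixing measures $\rho$ with $\int\nu\,\rho(d\nu)=\pi$ form a closed and tight set. Also $\Phi(\pi)<\infty$. So some such $\rho$ minimizes $\int\Phi\,d\rho$, and it has $\int J\,d\rho<\infty$. Setting $r_\nu=d\nu/d\pi$ and $w=\rho$ defines a regular labelling.

For any regular labelling with $A_\pi<\infty$, (1) and (7) show that $I_\pi<\infty$ and
$$\mathbb E_\pi\Phi(\pi_U)=\Phi(\pi)+A_\pi-\alpha I_\pi .$$
Our labelling therefore minimizes $A_\pi-\alpha I_\pi$ among all such labellings.

**Step 2: the states satisfy $\mathrm{LSI}(\alpha)$.** Fix $g=\varphi^2+a$, with $\varphi\in C_c^\infty$ and $a>0$. Fix a measurable set $E$ of labels. When $U\in E$, append to the label a bit that equals one with probability $\theta g(X)$, where $\theta>0$ is small.

The escape rate $A_\pi$ increases by
$$\mathbb E_\pi\Big[\mathbf 1_E(U)\int\frac{\theta|\nabla g|^2}{g(1-\theta g)}\,d\pi_U\Big].$$
The information $I_\pi$ increases by
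$$\mathbb E_\pi\Big[\mathbf 1_E(U)\big(\operatorname{Ent}_{\pi_U}(\theta g)+\operatorname{Ent}_{\pi_U}(1-\theta g)\big)\Big]\ge\theta\,\mathbb E_\pi\big[\mathbf 1_E(U)\operatorname{Ent}_{\pi_U}(g)\big].$$

Use minimality, divide by $\theta$, and let $\theta\to0$. Since $E$ is arbitrary, almost every $u$ satisfies
$$\alpha\operatorname{Ent}_{\pi_u}(\varphi^2+a)\le4\int|\nabla\varphi|^2d\pi_u .$$
Take a countable $C^1$-dense family of functions $\varphi$, and let $a\to0$ through rationals. This proves the LSI. Lemma 1 then bounds $\operatorname{Err}(\mu)$.

**Step 3: the comparison principle.** Suppose that $f=d\mu/d\pi$ is bounded. We claim that every other regular labelling $p'$ with $A'_\mu<\infty$ satisfies
$$A_\mu-\alpha I_\mu\le A'_\mu-\alpha I'_\mu+\mathrm{FI}.\tag{8}$$
All terms are finite, by boundedness of $f$, (1), (2) and (7).

Draw $X\sim\pi$. Given $X$, independently draw $U\sim p_X$, $U'\sim p'_X$, and a bit $B$ with mean $\theta f(X)$. Then $\mathbb P(B=1)=\theta$, and the law of $X$ given $B=1$ is $\mu$.

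Define a new label by $Z=(0,U)$ if $B=0$, and $Z=(1,U')$ if $B=1$. By (6), its sensitivity is
$$(1-\theta f)j+\theta fj'+\frac{\theta|\nabla f|^2}{f(1-\theta f)}.$$
Its escape rate under $\pi$ is thus $A_\pi+\theta(A'_\mu-A_\mu+\mathrm{FI})+o(\theta)$. The chain rule gives
$$I(Z;X)=I(B,U;X)+\theta(I'_\mu-I_\mu)\ge I_\pi+\theta(I'_\mu-I_\mu).$$
Minimality now yields (8) as $\theta\to0$.

**Step 4: comparison with a Gaussian label.** Take $U'=X+N(0,\alpha^{-1}I_d)$, whose sensitivity is $\alpha d$. By (6), the pair $(U,U')$ has sensitivity $j+\alpha d$.

Let $X\sim\mu$. We have $h(X\mid U')\le h(X-U')=\gamma_d-\frac d2\log\alpha$. By (1), (7) and Jensen's inequality,
$$I_\mu-I'_\mu\le h(X\mid U')-h(X\mid U,U')\le\frac d2\log\frac{J(\mu)+A_\mu+\alpha d}{\alpha d}.$$

Put $y=A_\mu/(\alpha d)$, $z=\mathrm{FI}/(\alpha d)$ and $\kappa=L/\alpha$. Then (8) and (2) give
$$y\le z+1+\tfrac12\log(1+2\kappa+y+z)\le z+1+\tfrac12\log(1+2\kappa)+\tfrac12(y+z).$$
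Hence $y\le3z+2+\log(1+2\kappa)$, which is the claimed bound.

For unbounded $f$, apply this to $\min(f,M)/m_M$, where $m_M=\pi(\min(f,M))$. Its Fisher information is at most $\mathrm{FI}/m_M$. As $M\to\infty$, we have $m_M\to1$, and the escape rate tends to $A_\mu$ by monotone convergence. ∎

**Proof of Proposition 2.** Linearizing $\mathrm{LSI}(\alpha)$ gives $\operatorname{Cov}(\pi_u)\preceq\frac2\alpha I_d$. By the Cramér–Rao inequality, $J(\pi_u)\ge\alpha d/2$. Since $J(\pi)=\alpha d/4$, the claim follows from (7). ∎

## Appendix B. Proofs of Applications

Taking $p'$ to be a constant label in (8) gives
$$A_\mu\le\mathrm{FI}+\alpha I_\mu.\tag{9}$$

**Proof of Corollary 2.** By the truncation used in Step 4, we may assume that $d\mu/d\pi$ is bounded.

The given mixture defines a second label $Y\in\{1,\dots,m\}$, drawn independently of $U$ given $X$. Let $\sigma^Y$ be its law when $X\sim\sigma$. The chain rule and Lemma 1 give
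$$\mathrm{KL}(\sigma\|\pi)\le\mathrm{FI}(\sigma\|\pi)/\beta+\mathrm{KL}(\sigma^Y\|\pi^Y).$$
Take $\sigma=\mu_U$, average, and use (7):
$$I_\mu+\mathrm{KL}(\mu\|\pi)\le\frac{\mathrm{FI}+A_\mu}\beta+I(U;Y)+\mathrm{KL}(\mu^Y\|\pi^Y).$$
Data processing gives $I_\mu\le(\mathrm{FI}+A_\mu)/\beta+\log m$. For $\alpha\le\beta/2$, combining this with (9) yields
$$I_\mu\le2\log m+4\,\mathrm{FI}/\beta .\tag{10}$$
Substituting (10) into (9) proves the first claim.

For the second claim, put $g_k=I_\mu^{(k)}-A^{(k)}_\mu/\alpha_k$. Apply (8) at scale $\alpha_k$, with the labelling of scale $\alpha_{k+1}$ as competitor:
$$g_k\ge g_{k+1}+\frac{A_\mu^{(k+1)}}{2\alpha_{k+1}}-\frac{\mathrm{FI}}{\alpha_k}.$$
Sum over $1\le k<N$. We have $\sum_{k<N}1/\alpha_k\le1/\alpha_N$ and $g_1\le I^{(1)}_\mu$. Also $g_N\ge-\mathrm{FI}/\alpha_N$ by (9). Therefore
$$\sum_{k=2}^N\frac{A^{(k)}_\mu}{\alpha_k}\le2I_\mu^{(1)}+\frac{4\,\mathrm{FI}}{\alpha_N}.$$
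Finish with (10) and $\beta\ge4\alpha_N$. ∎

**Proof of Corollary 3.** Take $\alpha=\beta/2$. Average the hypothesis over $\sigma=\pi_U$, and use (7) and (9) with $\mu=\pi$. This gives $I_\pi\le A_\pi/\beta+B\le I_\pi/2+B$. Since $I_\pi$ is finite, the claim follows. ∎

## Appendix C. Proofs of results in Section 5

### C.1 Proof of Lemma 3

The inequality $\operatorname{Var}(\sqrt f)\le\operatorname{Ent}(f)$, applied in each coordinate, gives
$$\mathcal E\big(\sqrt{\sigma/\pi}\big)\le D(\sigma\|\pi)/(2d)\qquad\text{for every }\sigma.\tag{11}$$
By convexity of KL divergence and the chain rule,
$$D(\mu_t\|\pi)/(2d)\le\mathrm{KL}(\mu_t\|\pi)-\mathrm{KL}(\mu_{t+1}\|\pi).\tag{12}$$
The right side is at most $K$, so we may assume that $t\ge3K$.

Fix $\varphi$ with $|\varphi|\le1$, and put $a(z)=\langle\varphi,P^z(\mu_0/\pi)\rangle_\pi$. The spectrum of $P$ lies in $[1/2,1]$. Hence $a$ is entire, and $|a(z)|\le e^{K/2}$ when $\operatorname{Re}z\ge0$.

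Write $P=(I+R)/2$ with $R$ Markov. For $0\le\theta\le1$,
$$P^\theta=2^{-\theta}\sum_{k\ge0}\binom\theta kR^k,\qquad\sum_{k\ge0}\Big|\binom\theta k\Big|\le2.$$
So $|a(z)|\le2$ for real $z\ge0$. The three-lines theorem in the variable $\log z$ now gives
$$|a(z)|\le2\exp\big(\tfrac K2|\sin\arg z|\big)\qquad(\operatorname{Re}z>0).$$
For $s>0$ this is at most $3$ on the disc $|z-s|\le s/(2K)$. Cauchy's estimate gives $|a'(s)|\le6K/s$. Therefore
$$\delta:=\mathrm{TV}(\mu_t,\mu_{t+1})\le3K/t .$$

Fano's inequality for a maximal coupling shows that the entropies of $\mu_t$ and $\mu_{t+1}$ differ by at most $\delta d\log2+\delta\log(e/\delta)$. Their expectations of $\log(1/\pi)$ differ by at most $\delta K$. Since $d\log2\le K$, the right side of (12) is at most $\delta(2K+\log(e/\delta))\le\eta_t$. ∎

### C.2 Proof of Theorem 3

**A maximal inequality.** Consider any stationary reversible chain $X_0,\dots,X_\tau$ with kernel $Q$ and Dirichlet form $\mathcal D$. Put $e^2=\tau\mathcal D(g)$ and $v=Qg-g$. The variables
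$$m_s=g(X_{s+1})-Qg(X_s),\qquad\widehat m_s=g(X_s)-Qg(X_{s+1})$$
are forward and backward martingale differences. They satisfy
$$2\big(g(X_t)-g(X_0)\big)=\sum_{s<t}(m_s-\widehat m_s)-v(X_t)+v(X_0).$$
Each of $m_s$, $\widehat m_s$ and $v(X_s)$ has second moment at most $2\mathcal D(g)$. Use Doob's inequality for the two martingales, and $\max_sv(X_s)^2\le\sum_sv(X_s)^2$ for the remainder. This gives $\|\operatorname{osc}g\|_2\le(4\sqrt2+2)e\le8e$. As in Lemma 4,
$$\mathbb E\operatorname{osc}(g^2)\le16e\|g\|+64e^2.\tag{13}$$

**The partition.** Put $\lambda=\varepsilon/d$. Call a path *cut* if it meets two cells. Choose a partition minimizing
$$\mathbb P_\pi(X_0,\dots,X_\tau\text{ is cut})-\lambda H(\mathcal S).$$

**The local inequality.** Splitting a cell $S$ along $E\subset S$ shows that
$$\lambda\pi(S)\operatorname{Ent}_{\pi|S}(\mathbf 1_E)\le\mathbb P_\pi(\text{the path stays in }S\text{ and meets both }E\text{ and }S\setminus E).$$
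We have $P_S\ge P$ entrywise on $S\times S$. So the right side is at most $\pi(S)$ times the probability that the stationary $P_S$-path meets both sets.

Integrate over the level sets of $g^2$, and apply (13) to $P_S$. This gives (3), and Lemma 5 gives the claimed LSI. Since $\sum_S\pi(S)\mathcal E_S\le\mathcal E$, the bound on $\operatorname{Err}(\mu_t)$ follows from Lemma 3.

**Metastability.** For any set $E$, compare $\mathcal S$ with $\{E\}\cup\{S\setminus E:S\in\mathcal S\}$. The entropy drops by at most $\pi(E)\,d\log2$. Let $q(E)$ be the probability that the stationary path meets both $E$ and $E^c$. Minimality gives
$$\mathbb P_\pi(\text{the path stays in }E\text{ and is cut})\le q(E)+\varepsilon\pi(E).$$
Hence $\mathbb P_\pi(X_0\in E,\ \text{the path is cut})\le2q(E)+\varepsilon\pi(E)$.

Integrate over the level sets of $f=\mu_t/\pi$. By (13) and Lemma 3,
$$\mathbb P_{\mu_t}(\text{the path is cut})\le\varepsilon+2\,\mathbb E\operatorname{osc}f\le\varepsilon+32\sqrt{\tau\eta_t}+128\,\tau\eta_t .$$
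If $\sqrt{\tau\eta_t}\le1/32$, this is at most $\varepsilon+36\sqrt{\tau\eta_t}$. Otherwise the claim is trivial. ∎

### C.3 Proofs of Theorem 4 and Corollary 4

For a label $Z$ and $X\sim\pi$, put $A(Z)=\sum_iI(Z;X_i\mid X_{-i})$. Let $A_\mu$ denote the same sum for the label $U$ when $X\sim\mu$.

The function $\Phi(\nu)=\alpha H(\nu)-\sum_iH_\nu(X_i\mid X_{-i})$ is continuous on the simplex, and
$$A_\pi-\alpha I_\pi=\mathbb E_\pi\Phi(\pi_U)-\Phi(\pi).$$
By Carathéodory's theorem, some finite labelling minimizes this quantity.

**The local inequality.** Fix $u$ and $\sigma\ll\pi_u$. When $U=u$, append a bit with mean $\theta\sigma(X)/\pi_u(X)$. Up to the factor $\mathbb P(U=u)$, this increases $A_\pi$ by $\theta D(\sigma\|\pi_u)+O(\theta^2)$ and increases $I_\pi$ by at least $\theta\,\mathrm{KL}(\sigma\|\pi_u)$. Letting $\theta\to0$ proves approximate tensorization.

The chain rule for KL divergence, applied given $X_{-i}$, yields $\mathbb E_\mu D(\mu_U\|\pi_U)\le D(\mu\|\pi)$. Hence $\operatorname{Err}(\mu)\le D(\mu\|\pi)/\alpha$, and Lemma 3 gives the bound on $\operatorname{Err}(\mu_t)$.

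**Metastability.** Let $f=\mu/\pi$. Draw a bit $B$ with mean $\theta f(X)$, independently of $U$ given $X$. Let $Z=U$ if $B=0$, and let $Z$ be a new symbol if $B=1$. The chain rule and conditional independence give
$$A(Z)=A(B,U)-\theta A_\mu\le A(B)+A_\pi-\theta A_\mu,$$
$$I(Z;X)=I(B,U;X)-\theta I_\mu\ge I_\pi-\theta I_\mu .$$
Also $A(B)=\theta D(\mu\|\pi)+O(\theta^2)$. By minimality,
$$A_\mu\le D(\mu\|\pi)+\alpha I_\mu\le D(\mu\|\pi)+\alpha d.\tag{14}$$

Now repeat the proof of Lemma 2. Use $\mathbb E_\pi(g(X_s)-g(X_0))^2\le2s\,\mathcal E(g)$, then (11), then the identity $\mathbb E_\mu D(\mu_U\|\pi)=D(\mu\|\pi)+A_\mu$. This gives
$$\mathbb E_\mu\mathrm{TV}(p_{X_0},p_{X_s})^2\le\frac sd\big(D(\mu\|\pi)+A_\mu\big)\le s\Big(\alpha+\frac{2D(\mu\|\pi)}d\Big).$$
Take $\mu=\mu_t$ and apply Lemma 3. This proves Theorem 4.

Finally, dual total correlation is nonnegative by Han's inequality, so
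$$I_\pi-A_\pi=\mathrm{DTC}(\pi)-\mathbb E_\pi\mathrm{DTC}(\pi_U)\le\mathrm{DTC}(\pi).$$
By (14) with $\mu=\pi$, we have $A_\pi\le\alpha I_\pi$. This proves Corollary 4. ∎
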